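# The Exact Detection Boundary in the Donoho-Jin Model When the Noise Correlation Is Arbitrary and Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Donoho-Jin model, each of $n$ standard normal noises receives, independently and with probability $n^{-\beta}$, a signal of size $\sqrt{2r\log n}$. We drop the assumption that the noises are independent. They are jointly Gaussian with unit variances, their correlation matrix is unknown, and a single vector is observed. We find the exact minimax detection boundary for all $0<\beta<1$. It is explicit and has infinitely many pieces, with a corner at every $\beta=1/k$, $k\ge 2$, where its value is $1/(k(2k-1))$.

More generally, we find the boundary when the average squared correlation is at most $n^{-\kappa}$, for each $0\le\kappa\le1$. The tests that attain these boundaries have type I error tending to zero uniformly over all correlation matrices. If $2\beta+\kappa\ge1$, and so throughout the usual range $\beta>1/2$, one test works without knowledge of $\beta$, $r$ or $\kappa$. In the remaining range our test uses $\beta$ and $r$.

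**Key words:** Gaussian sample, unknown correlation, maximum, sparse mixture, detection boundary, higher criticism

**MSC:** 62G10, 62C20, 60G15, 60G70

## 1 Introduction

Let $Z=(Z_1,\ldots,Z_n)$ be $N(0,R)$, where $R$ is a correlation matrix, possibly singular. Under the null hypothesis we observe $X=Z$. Under the alternative we observe

$$X_i=Z_i+\mu_nB_i,\qquad B_i\overset{iid}{\sim}Ber(\epsilon_n),\qquad \epsilon_n=n^{-\beta},\quad \mu_n=\sqrt{2r\log n}, \tag{1}$$

where $0<\beta<1$, $r>0$, and the $B_i$ are independent of $Z$. We denote the two laws by $P_{0,R}$ and $P_{1,R}$.

For $R=I$ and $\beta>1/2$, Ingster (1997) and Donoho and Jin (2004) showed that the smallest sum of the two error probabilities tends to 0 above, and to 1 below, the curve

$$r=\beta-\tfrac12\quad(\beta\le\tfrac34),\qquad r=(1-\sqrt{1-\beta})^2\quad(\beta>\tfrac34). \tag{2}$$

DasGupta, Lahiri and Stoyanov (2014) used sharp results on the sample maximum to choose thresholds in this model, and left dependent noise as an open direction. Dependence can matter greatly. If all the $Z_i$ are equal, then with probability tending to one a threshold asymptotic to $\sqrt{2\log n}$ flags nothing, for every $r<1$.

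A good deal is known for special correlation structures. Hall and Jin (2008) studied higher criticism and the maximum under a stationary long range model. Hall and Jin (2010) showed how to profit from a correlation matrix that is known or can be estimated. Kotekal and Gao (2021) found minimax rates under equicorrelation and related structures. For arbitrary $R$, Jin, Ke and Wang (2026) bound the type I error of several tests, and set higher criticism aside as hard to analyze in that generality.

In this article we find the detection boundary in (1) when nothing is known about $R$. Corollary 4.1 shows that for $\frac1{j+1}\le\beta<\frac1j$, $j=1,2,\ldots$, it is

$$r=\frac{\beta^2}{2-(2j+1)\beta+2\sqrt{1-(2j+1)\beta(1-j\beta)}}. \tag{3}$$

For example, at $\beta=1/2$ the signals can be detected, whatever the correlation, if $r>1/6$. No test can guarantee this if $r<1/6$. Our main result, Theorem 4.1, gives the exact boundary over each class

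$$\mathcal R_n(\kappa)=\Big\{R:\ \|R\|^2:=\sum_{i,k}R_{ik}^2\le n^{2-\kappa}\Big\},\qquad 0\le\kappa\le1.$$

The class $\mathcal R_n(0)$ contains every correlation matrix, and $\mathcal R_n(1)=\{I\}$. Thus these boundaries connect (3) to (2).

The proof has three main ingredients. The first restricts the shape of the histogram of any Gaussian sample. The second starts from the fact that the signals add to the histogram a small translated copy of itself, which we call an *echo*. We prove that, with probability tending to one, correlation alone does not produce an accurate echo with the prescribed size and lag. The third is a least favorable noise, built from several generations of clusters, each of which hides the echo of the one before.

Section 2 states two general facts about Gaussian samples, Section 3 describes the tests, and Section 4 gives the boundary. The proofs are collected in Section 6.

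## 2 Two Properties of an Arbitrarily Correlated Gaussian Sample

Throughout, $\ell=\sqrt{2\log n}$, $\Phi$ is the standard normal CDF, and "whp" means with probability tending to one. We use the convention $n^{-\infty}=0$.

The first theorem says that about $n^{H(x)}$ of the $Z_i$ lie near $x\ell$, for a nonrandom function $H$. Moreover, $H$ falls at least as fast as it does under independence, where $H(x)=1-x^2$ on $[-1,1]$.

**Theorem 2.1.** *Let $R_n$ be correlation matrices, with $n$ running through any infinite set. Along a subsequence, there is a nonrandom, even, upper semicontinuous function $H:\mathbb R\to[0,1]\cup\{-\infty\}$, equal to $-\infty$ outside $[-1,1]$, with the following properties.*

*(a) For continuous $g$, the sum $\sum_{i:\,Z_i/\ell\in V}n^{g(Z_i/\ell)}$ is whp at most $n^{\sup_V(H+g)+o_p(1)}$ if $V$ is closed, and at least $n^{\sup_V(H+g)-o_p(1)}$ if $V$ is open.*

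*(b) $H(0)=1$, and $G(x):=H(x)+x^2$ is nonincreasing on $[0,\infty)$.*

*(c) If $R_n\in\mathcal R_n(\kappa)$, then $H(x)=1-x^2$ for $|x|\le\sqrt\kappa$.*

We call $H$ the *profile* of the noise. Part (a) is obtained in the manner of Bryc (1990). Part (b) uses Ornstein-Uhlenbeck resampling, which Chatterjee (2014) and Ding, Eldan and Zhai (2015) used to study multiple peaks of Gaussian fields.

The second theorem holds for fixed $n$. Write $S(f)=\sum_if(X_i)$ and $\mathcal Lf(t)=f''(t)-tf'(t)$.

**Theorem 2.2.** *Let $n\ge2$ and $\Lambda\ge1$. Let $f$ and $w>0$ be smooth functions such that $|w'|,|f'|,|f''|,|f'''|\le\Lambda w$ on $[-2\ell,2\ell]$. If $\tau>0$ and $\Lambda\ell\tau^{1/4}\le1$, then for every correlation matrix $R$,*

$$P_{0,R}\Big(|S(f)|\le\tau S(w),\ \ |S(\mathcal Lf)|>C\Lambda\ell^3\tau^{1/4}S(w)\Big)\le C(\tau^{1/12}+n^{-3}),$$

*where $C$ is an absolute constant.*

**Comment:** In words, an accurate linear relation in a Gaussian histogram forces a second one, obtained by applying $\mathcal L$. The idea is that of the lemma of Norris (1986), by which a semimartingale that stays small has a small drift. Here we need smallness at one instant only, and a bound that does not involve $R$.

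## 3 Three Tests That Are Valid for Every Correlation Matrix

We define three countable families of rejection events. In each, $\delta$ is a positive rational number.

**Ratio events.** Let $N(y)=\#\{i:X_i>y\ell\}$. For rational $0<y<y'$, the event is

$$n^{y'^2}N(y')>n^{\delta}\,n^{y^2}N(y). \tag{4}$$

**Self-normalized events.** Let $N^*(y)=\#\{i:|X_i|>y\ell\}$, $t_y=2(1-\Phi(y\ell))$ and $Q=\sum_i(X_i^2-1)$. For rational $y>0$, the event is

$$N^*(y)-nt_y>n^\delta\sqrt{t_y}\,|Q|. \tag{5}$$

This is higher criticism with $\sqrt n$ replaced by $|Q|$. That the dispersion of the $X_i$ reflects their average squared correlation is an idea of Efron (2007).

**Echo events.** These depend on $\beta$ and $r$. Put $s=\sqrt r$ and $\bar\epsilon=\epsilon_n/(1-\epsilon_n)$, and let $m$ be the least even integer with $m\beta\ge1$. Take a positive integer $A$, and a number $y$ such that $y/s$ is rational but not an integer. With $y_k=y-ks$, define

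$$e_k(t)=\bar\epsilon^{\,k}e^{-A(t-y_k\ell)^2/2},\qquad f=\sum_{k=0}^m(-1)^ke_k,\qquad w=\sum_{k=0}^me_k,$$

$$\Pi(u)=\prod_{k=0}^{m-1}\Big(u-y_k+\frac s2\Big),\qquad f^*(t)=\Pi(t/\ell)\,\ell^{-m}f^{(m)}(t).$$

The event is

$$\max_{0\le d\le2m}|S(f^{(d)})|\le n^{-\delta}S(w)\quad\text{and}\quad S(f^*)\ge\delta S(w). \tag{6}$$

The alternating sum is designed to cancel the echo. Indeed, $\epsilon_ne_k(t+\mu_n)=(1-\epsilon_n)e_{k+1}(t)$, and so

$$(1-\epsilon_n)f(t)+\epsilon_nf(t+\mu_n)=(1-\epsilon_n)\big(e_0(t)+e_{m+1}(t)\big). \tag{7}$$

Thus (6) rejects the null hypothesis because certain statistics are too *small*.

**Proposition 3.1.** *Each event (4), (5), (6), with its parameters fixed, has $P_{0,R}$-probability tending to zero uniformly over all correlation matrices $R$.*

The next result says that the echo is detected whenever it rises above the noise somewhere.

**Theorem 3.1.** *Suppose that the noise has profile $H$, and that for some $x\ge0$,*

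$$H(x)-\beta>\max\{0,\,H(x+\sqrt r)\}. \tag{8}$$

*Then one of the events (6) has $P_{1,R_n}$-probability tending to one.*

## 4 The Detection Boundary

Fix $0<\beta<1$ and $0\le\kappa\le1$. Let $j$ be the least nonnegative integer with $(j+1)\beta\ge1-\kappa$, and put

$$\psi(r)=1-\kappa-j\beta+(\sqrt\kappa+j\sqrt r)^2 .$$

Let $\rho_1(\beta,\kappa)$ be the solution $r$ of

$$r+2\sqrt{r\,(\psi(r)-\beta)_+}=\beta. \tag{9}$$

It is unique, because the left side increases continuously and strictly from 0 to $\infty$. Define

$$\rho(\beta,\kappa)=\begin{cases}\min\{\rho_1(\beta,\kappa),\ (\beta-\kappa/2)_+\},&\beta<3\kappa/4,\\[2pt] \rho_1(\beta,\kappa),&\beta\ge3\kappa/4.\end{cases}$$

**Theorem 4.1.** *Consider the model (1), with $0<\beta<1$ and $0\le\kappa\le1$.*

*(a) If $r>\rho(\beta,\kappa)$, there are tests $T_n$, depending on $\beta$ and $r$ but not on $\kappa$, such that*

$$\sup_{\text{all }R}P_{0,R}(T_n\text{ rejects})+\sup_{R\in\mathcal R_n(\kappa)}P_{1,R}(T_n\text{ accepts})\to0. \tag{10}$$

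*(b) If $0<r<\rho(\beta,\kappa)$, then for all tests $T_n$,*

$$\liminf_{n\to\infty}\Big\{\sup_{R\in\mathcal R_n(\kappa)}P_{0,R}(T_n\text{ rejects})+\sup_{R\in\mathcal R_n(\kappa)}P_{1,R}(T_n\text{ accepts})\Big\}\ge1 .$$

The null hypothesis is unrestricted in (a) and restricted in (b). So the boundary is the same whether or not we are told a bound on the strength of the dependence.

**Corollary 4.1.** *For arbitrary correlation, the boundary $\rho(\beta,0)$ is given by (3). It is continuous. At $\beta=1/k$, $k\ge2$, it equals $1/(k(2k-1))$, with left slope $2/(2k-1)$ and right slope $1/(k-1)$.*

The last column of Table 1 is the classical boundary.

**Table 1.** Values of $\rho(\beta,\kappa)$

| $\beta$ | $\kappa=0$ | $\kappa=1/4$ | $\kappa=1/2$ | $\kappa=1$ |
|---|---|---|---|---|
| 0.2 | 0.022 | 0.013 | 0 | 0 |
| 0.3 | 0.054 | 0.031 | 0.028 | 0 |
| 0.4 | 0.103 | 0.058 | 0.052 | 0 |
| 0.5 | 0.167 | 0.098 | 0.086 | 0 |
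| 0.6 | 0.286 | 0.150 | 0.135 | 0.100 |
| 0.7 | 0.439 | 0.214 | 0.205 | 0.200 |
| 0.8 | 0.614 | 0.306 | 0.306 | 0.306 |
| 0.9 | 0.803 | 0.468 | 0.468 | 0.468 |

**Comment:** Here is an informal reading of (9) for $\kappa=0$. If nearly all the $Z_i$ coincide, the signals form a cluster of $n^{1-\beta}$ points at height $\mu_n$. To hide it, the noise must have clusters of that size at that height, and this takes $n^r$ independent clusters. These decoys are hit by signals too. That creates clusters of size $n^{1-2\beta}$ at height $2\mu_n$, which call for a second generation of decoys.

The process ends at generation $j$, where a typical cluster is too small to be hit. This generation has $n^{\psi}$ points, and it must hide its own signals below its own maximum. The requirement is $\sqrt r+\sqrt{\psi-\beta}<\sqrt\psi$, and equality gives (9).

When $j\le1$, the echo events can be dispensed with.

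**Theorem 4.2.** *There is one sequence of tests, not depending on $\beta$, $r$ or $\kappa$, that satisfies (10) whenever $2\beta+\kappa\ge1$ and $r>\rho(\beta,\kappa)$.*

**Remark:** Two parts of the diagram have antecedents in the stationary model of Hall and Jin (2008). The line $r=\beta-\kappa/2$ is the linear part of their curve for higher criticism with effective sample size $n^\kappa$. Also, for $\beta\ge1-\kappa$ we have $j=0$ and $\rho_1=(1-\sqrt{1-\beta})^2$. This is the boundary of the sample maximum, which they showed to persist under dependence of range about $n^\beta$.

## 5 Other Possibilities

When $2\beta+\kappa<1$, we do not know whether the whole boundary can be attained without knowledge of $\epsilon_n$ and $\mu_n$. We have not treated the case $r=\rho(\beta,\kappa)$. There we expect second order terms of the kind computed by DasGupta, Lahiri and Stoyanov (2014) to enter.

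Our tests are assembled by a diagonal argument, and are not tuned for moderate $n$. The proofs use the known unit variances, and the fact that the signals in (1) are placed independently of the noise. Signals whose positions are chosen with knowledge of $R$ pose a different problem.

## 6 Proofs

We use three standard facts.

(F1) A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$.

(F2) If $f$ is even, then $\mathrm{Var}\sum_if(Z_i)\le\|R\|^2E[f(Z_1)^2]$. This follows from Mehler's formula, since only even Hermite polynomials occur; see, e.g., Delattre and Roquain (2016).

(F3) A nonzero polynomial $Y$ of degree at most two in jointly Gaussian variables satisfies $E[Y^4]\le81(E[Y^2])^2$ (Janson (1997), Chapter 5). It also satisfies $P(|Y|\le\tau\sqrt{E[Y^2]})\le C\sqrt\tau$, with an absolute constant $C$ (Carbery and Wright (2001)).

### 6.1 Proof of Theorem 2.1

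**Step 1: Part (a).** Write $Z_i=\langle v_i,\zeta\rangle$, with unit vectors $v_i$ and a standard Gaussian vector $\zeta$. For a positive integer $A$, let

$$L_n(A,x)=\frac1{\log n}\log\sum_in^{-A|Z_i/\ell-x|}.$$

This is $(A/\ell)$-Lipschitz in $\zeta$ and $A$-Lipschitz in $x$. It lies between $-A|Z_1/\ell-x|$ and 1. By (F1) and a diagonal extraction, along a subsequence $L_n(A,x)$ converges in probability to a nonrandom $\gamma_A(x)$, for all $A$ and $x$. Put $H=\inf_A\gamma_A$. Then $H\le1$, $H$ is upper semicontinuous, and $H$ is even because $Z$ and $-Z$ have the same law.

Let $M(x,\eta)=\#\{i:|Z_i/\ell-x|\le\eta\}$. Then

$$n^{-A\eta}M(x,\eta)\le n^{L_n(A,x)}\le M(x,\eta)+n^{1-A\eta}.$$

By the left inequality, for any real $c>H(x)$ there is $\eta>0$ with $M(x,\eta)\le n^c$ whp. By the right inequality with $A$ large, if $H(x)>-\infty$ then $M(x,\eta)\ge n^{H(x)-o_p(1)}$ for every $\eta>0$.

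Since $M$ is an integer, these two statements show that $H(x)<0$ implies $H(x)=-\infty$. Also $\max_i|Z_i|\le\ell$ whp by the union bound, so $H=-\infty$ outside $[-1,1]$. The lower bound in (a) follows by taking a small neighborhood of a point of $V$. The upper bound follows by covering $V\cap[-1,1]$ with finitely many small neighborhoods.

**Step 2: Part (b).** Let $0<a<1$, and let $Z'$ be an independent copy of $Z$. The vector $aZ+\sqrt{1-a^2}Z'$ has the law of $Z$. Given $Z$, the expected number of its coordinates within $\eta\ell$ of $y\ell$ is at most $\sum_in^{g(Z_i/\ell)}$, where

$$g(u)=-\frac{(|y-au|-\eta)_+^2}{1-a^2}.$$

By Markov's inequality and (a), $H(y)\le\max(H+g)$. Let $\eta\to0$ and use the identity

$$y^2-\frac{(y-au)^2}{1-a^2}=u^2-\frac{(u-ay)^2}{1-a^2}.$$

We obtain

$$G(y)\le\max_u\Big\{G(u)-\frac{(u-ay)^2}{1-a^2}\Big\}. \tag{11}$$

Suppose that $G(x)<G(x')$ for some $0\le x<x'$. Let $y$ be the smallest maximizer of $G$ on $[x,\infty)$, so that $y>x$ and $G(y)\ge0$. Since $G\le2$, a maximizer $u$ in (11) satisfies $(u-ay)^2\le2(1-a^2)$. For $a$ near 1 this gives $u>x$, and so $G(u)\le G(y)$. Then (11) forces $u=ay$ and $G(u)=G(y)$, contrary to the choice of $y$.

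So $G$ is nonincreasing on $[0,\infty)$. Part (a) with $g=0$ gives $\max H=1$, and hence $H(0)=1$. In particular, $H(x)\le1-x^2$. Being monotone and upper semicontinuous, $G$ is also left continuous on $(0,\infty)$.

**Step 3: Part (c).** Let $0<x<\sqrt\kappa$. The number of $i$ with $|Z_i|>x\ell$ has mean $nt_x=n^{1-x^2+o(1)}$. By (F2), its variance is at most $n^{2-\kappa}t_x=o((nt_x)^2)$. Parts (a) and (b) then give $H(x)\ge1-x^2$. The endpoint $x=\sqrt\kappa$ follows by upper semicontinuity.

### 6.2 Proof of Theorem 2.2

Let $Z'$ be an independent copy of $Z$, and put

$$Z(\theta)=Z\cos\theta+Z'\sin\theta,\qquad F(\theta)=\sum_if(Z_i(\theta)),\qquad W(\theta)=\sum_iw(Z_i(\theta)).$$

The event $\Omega=\{Z_i^2+Z_i'^2\le4\ell^2\text{ for all }i\}$ is invariant under rotation, and $P(\Omega^c)\le n^{-3}$. On $\Omega$, each $Z_i(\theta)$ and all its derivatives are bounded by $2\ell$. Hence $W$ varies by a factor of at most $e^2$ on $[0,\tau^{1/4}]$, and $|F'''|\le C\Lambda\ell^3W$.

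Consider the multiples of $\tau^{1/3}$ in $[0,\tau^{1/4}]$. There are at least $\tau^{-1/12}$ of them. Suppose that $\Omega$ occurs and that $|F|\le\tau W$ at three of these points. Their second divided difference shows that $|F''|\le4e^2\tau^{1/3}W$ somewhere in the interval. The bound on $F'''$ then gives $|F''|\le vW$ on the whole interval, where $v=C_1\Lambda\ell^3\tau^{1/4}$ and $C_1$ is absolute.

It follows that the event

$$E_\theta=\Omega\cap\{|F(\theta)|\le\tau W(\theta),\ |F''(\theta)|>vW(\theta)\}$$

occurs for at most two of the grid points. Its probability does not depend on $\theta$. Therefore $P(E_0)\le2\tau^{1/12}$.

Given $Z$, the variable $F''(0)=\sum_i\{f''(Z_i)Z_i'^2-f'(Z_i)Z_i\}$ is a quadratic polynomial in $Z'$ with mean $S(\mathcal Lf)$. Suppose $|S(\mathcal Lf)|>2vS(w)$. By (F3) and the Paley-Zygmund inequality, $|F''(0)|>vW(0)$ with conditional probability at least $(3/4)^2/81=1/144$. Consequently,

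$$P\big(|S(f)|\le\tau S(w),\ |S(\mathcal Lf)|>2vS(w)\big)\le144\,(2\tau^{1/12}+n^{-3}).$$

### 6.3 Proof of Proposition 3.1

**Event (4).** By Theorem 2.1 it suffices to consider a sequence with a profile $H$. If $H(y')=-\infty$, then $N(y')=0$ whp. Otherwise $N(y')\le n^{H(y')+o_p(1)}$, while

$$N(y)\ge n^{\sup_{u>y}H(u)-o_p(1)}\ge n^{H(y')+y'^2-y^2-o_p(1)}.$$

In either case (4) fails whp.

**Event (5).** By (F2) and Chebyshev's inequality, $N^*(y)-nt_y\le n^{\delta/2}\sqrt{t_y}\|R\|$, except with probability $n^{-\delta}$. Since $E[Q^2]=2\|R\|^2$, (F3) gives $|Q|\ge n^{-\delta/2}\|R\|$, except with probability $Cn^{-\delta/4}$.

**Event (6).** Each function $\mathcal L^bf^{(d)}$, with $b\le m$ and $d\le2m$, is a sum of the $e_k$ multiplied by fixed polynomials in $t$ and $\ell$. So Theorem 2.2 applies to it, with $\Lambda$ a fixed power of $\ell$, for large $n$. Apply the theorem successively with $\tau=n^{-\delta},n^{-\delta/5},n^{-\delta/25},\ldots$. Outside an event whose probability tends to zero uniformly in $R$, the first condition in (6) then implies

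$$|S(\mathcal L^bf^{(d)})|\le n^{-\delta/5^m}S(w)\qquad\text{for all }b\le m,\ d\le2m. \tag{12}$$

Let $\partial=d/dt$ and $D=t\partial=\partial^2-\mathcal L$. For $0\le a\le m$,

$$t^a\partial^m=D(D-1)\cdots(D-a+1)\,\partial^{m-a}.$$

Since $\partial\mathcal L=(\mathcal L-1)\partial$, the right side is a fixed linear combination of the operators $\mathcal L^b\partial^d$ with $b\le m$ and $d\le2m$. The polynomial $\Pi$ has degree $m$. Thus $f^*$ is a linear combination of the functions in (12), with bounded coefficients. So (12) gives $S(f^*)=o(S(w))$, and the second condition in (6) fails.

### 6.4 Proof of Theorem 3.1

**Step 1: Choice of parameters.** Put $\Gamma_A(y)=\max_u\{H(u)-A(u-y)^2\}$. This is continuous in $y$, and it decreases to $H(y)$ as $A\to\infty$. By (8), we can choose $A>16/s^2$, and then an admissible $y$ near $x+s$, such that

$$\Gamma_A(y_1)-\beta>\max\{0,\Gamma_A(y_0)\}.$$

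By Theorem 2.1(a), $\sum_ie_k(Z_i)=n^{\Gamma_A(y_k)-k\beta+o_p(1)}$. Let $\Gamma$ be the largest of the numbers $\Gamma_A(y_k)-k\beta$, $0\le k\le m+1$. Then $\Gamma>0$. The maximum is not attained at $k=0$. It is not attained at $k=m+1$ either, since $(m+1)\beta>1$.

**Step 2: The first condition in (6).** We condition on $Z$, and may assume $\max_i|Z_i|\le\ell$. At the possible values of $X_i$ we have $|f^{(d)}|\le n^{o(1)}w$ and $w\le m+1$. Therefore $E[S(w)\mid Z]=n^{\Gamma+o_p(1)}$, and the conditional variances of $S(w)$ and $S(f^{(d)})$ are at most $n^{\Gamma+o_p(1)}$. Since $\Gamma>0$, it follows that $S(w)=n^{\Gamma+o_p(1)}$.

By differentiating (7),

$$|E[S(f^{(d)})\mid Z]|\le n^{o(1)}\sum_i\big(e_0(Z_i)+e_{m+1}(Z_i)\big).$$

Thus the conditional mean and standard deviation of $S(f^{(d)})$ are both smaller than $n^\Gamma$ by a power of $n$. The first condition in (6) holds whp, if $\delta$ is small.

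**Step 3: The second condition in (6).** Since $m$ is even, uniformly for bounded $u$,

$$f^*(u\ell)=\sum_{k=0}^m\{q_k(u)+o(1)\}\,e_k(u\ell),\qquad q_k(u)=(-1)^k\Pi(u)A^m(u-y_k)^m.$$

The roots of $\Pi$ are the midpoints between consecutive $y_k$. Hence $q_k(u)>0$ for $0<|u-y_k|\le s/4$. Let $V=\{v:|v|\le\eta\text{ or }|v|\ge s/4\}$. It suffices to show, for some $\eta>0$, that

$$\sum_i\sum_{k=0}^me_k(X_i)\,I\{X_i/\ell-y_k\in V\}=o_p(S(w)). \tag{13}$$

The conditional mean of the left side is at most twice the same sum with $Z_i$ in place of $X_i$, and with $k$ running up to $m+1$. By Theorem 2.1(a), its exponent is at most

$$\max_{k\le m+1}\ \sup_{v\in V}\{H(y_k+v)-Av^2-k\beta\}.$$

For $|v|\ge s/4$ the expression is negative, by the choice of $A$. For $|v|\le\eta$ its supremum tends to $H(y_k)-k\beta$ as $\eta\to0$.

We claim that $H(y_k)<\Gamma_A(y_k)$. This is clear if $H(y_k)=-\infty$. Otherwise, recall that $y_k\ne0$. By Theorem 2.1(b), moving a small distance $v$ from $y_k$ toward 0 raises $H$ by at least $2|y_k|v-v^2$, which exceeds $Av^2$. This proves the claim.

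So the exponent is less than $\Gamma$ for small $\eta$. Markov's inequality gives (13), and (6) holds whp for small $\delta$.

### 6.5 Proof of Corollary 4.1

We first note that, for every $\kappa$,

$$r\ge\rho_1\quad\Longrightarrow\quad\psi(r)>\beta. \tag{14}$$

If $j=0$, then $\psi=1$. If $j\ge1$, then $\psi(r)>r$, so $\psi(r)\le\beta$ would make the left side of (9) equal to $r<\beta$.

Hence $\rho_1$ solves $(\beta-r)^2=4r(\psi(r)-\beta)$. For $\kappa=0$ this is

$$(4j^2-1)r^2+2\{2-(2j+1)\beta\}r-\beta^2=0,$$

whose positive root is (3). At $\beta=1/k$, the choices $j=k$ and $j=k-1$ both give $r=1/(k(2k-1))$. Implicit differentiation gives the slopes $2/(2k-1)$ and $1/(k-1)$, respectively.

### 6.6 Proof of Theorem 4.1(a)

**Step 1: The test.** List the events (4), (5), (6) as $E_1,E_2,\ldots$. Let $k_n$ be the largest $k\le n$ for which

$$\sup_RP_{0,R}(E_1\cup\cdots\cup E_k)\le1/k.$$

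By Proposition 3.1, $k_n\to\infty$. Let $T_n$ reject on $E_1\cup\cdots\cup E_{k_n}$. Its type I error is at most $1/k_n$.

For the type II error we may pass to subsequences. So it suffices to take $R_n\in\mathcal R_n(\kappa)$ with a profile $H$, and to find one event in the list that occurs whp under $P_{1,R_n}$.

**Step 2: The case $r>\rho_1$.** By Theorem 3.1, we need only show that (8) holds for some $x\ge0$. Suppose not. Then

$$H(x+s)\ge H(x)-\beta\qquad\text{whenever }x\ge0\text{ and }H(x)>\beta. \tag{15}$$

Put $x_k=\sqrt\kappa+ks$. We have $H(x_0)=1-\kappa$, and $1-\kappa-k\beta>\beta$ for $k<j$. Applying (15) $j$ times gives $H(x_j)\ge1-\kappa-j\beta$, that is, $G(x_j)\ge\psi(r)$.

Let $x^*=\sqrt{\psi(r)-\beta}$. By (14) and the definition of $j$, $0<x^*\le x_j$. For $0\le x<x^*$, the monotonicity of $G$ gives $H(x)\ge\psi(r)-x^2>\beta$. By (15) and the same monotonicity,

$$H(x)-\beta\le H(x+s)\le H(x)-2sx-r.$$

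Letting $x\uparrow x^*$, we get $r+2sx^*\le\beta$. This contradicts $r>\rho_1$.

**Step 3: The case $\beta<3\kappa/4$ and $r>(\beta-\kappa/2)_+$.** Choose a rational $z>0$ with $(\beta-\kappa/2)_+<z^2<\min(r,\kappa/4)$, and let $y=2z$. Then $t_y=n^{-4z^2+o(1)}$, and

$$N^*(y)\ge\sum_iI\{|Z_i|>y\ell\}-\sum_iB_iI\{|Z_i|>y\ell\}+\sum_iB_iI\{Z_i>z\ell\}.$$

The first sum is $nt_y+O_p(n^{1-\kappa/2}\sqrt{t_y})$, and the second is $O_p(n^{1-\beta}t_y)$. Since $z^2<\kappa/4<1-\beta$, Theorem 2.1 and binomial concentration show that the third is $n^{1-\beta-z^2+o_p(1)}$. Also,

$$E|Q|\le\sqrt2\,\|R\|+n\epsilon_n(2\mu_n+\mu_n^2)\le n^{\max(1-\kappa/2,\,1-\beta)+o(1)}.$$

Our choice of $z$ gives $1-\beta-z^2>\max(1-\kappa/2,\,1-\beta)-2z^2$. So (5) holds whp for small $\delta$.

### 6.7 Proof of Theorem 4.1(b)

For $\kappa=1$, $\rho$ vanishes on $\beta\le1/2$ and is the curve (2) on $\beta>1/2$. The assertion is then the result of Ingster (1997) and Donoho and Jin (2004). So let $\kappa<1$. We construct a prior on $R$ under which the two mixture laws of $X$ are within $o(1)$ in total variation.

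Choose $0<\sigma<1$ with $r/\sigma^2<\rho(\beta,\kappa)$. In this subsection only, $s=\sqrt r/\sigma$, and $x_k$, $G$, $H$ have the meanings given in Step 1.

**Step 1: A profile that hides its own echo.** By (9) and continuity, we can choose $0<\beta'<\beta$, $s'>s$ and $x_0>\sqrt\kappa$ with the following property. If $x_k=x_0+ks'$ and $g_k=1-x_0^2-k\beta'+x_k^2$, then

$$s'^2+2s'\sqrt{(g_j-\beta')_+}\le\beta'. \tag{16}$$

In particular $s'<1$. We have $g_0=1$ and $g_{k+1}-g_k=2s'x_k+s'^2-\beta'$. Thus $g_k$ decreases up to its first minimizer $K$, and $g_K\le g_j$.

For $x\ge0$, let $k$ be the least index with $x\le x_k$. Put $G(x)=g_{\min(k,K)}$ and $H(x)=G(x)-x^2$. Both functions are nonincreasing, and $G=1$ on $[0,x_0]$. We claim that

$$H(x)\ge\beta'\quad\Longrightarrow\quad H(x+s')\ge H(x)-\beta'. \tag{17}$$

If $k<K$, then

$$H(x+s')-H(x)\ge g_{k+1}-g_k-2s'x-s'^2\ge-\beta'.$$

If $k\ge K$, then $G(x)=G(x+s')=g_K$ and $x^2\le g_K-\beta'$, so (17) follows from (16). Note also that $H(x)\ge\beta'$ implies $x\le1$ and, by (17), $2s'x+s'^2\le\beta'$.

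Next put $\bar x=\min(\sqrt\kappa-s,\sqrt{1-\beta'})$. We claim that for some $c>0$,

$$D(x):=\kappa-2\beta-2x^2+(x+s)^2\le-c\qquad\text{for }0\le x\le\bar x. \tag{18}$$

We may assume $\bar x\ge0$. Since $D(x)=\kappa-2\beta+2s^2-(x-s)^2$, the claim is clear if $s^2<\beta-\kappa/2$. Otherwise, the definition of $\rho$ forces $\beta\ge3\kappa/4$. Then $s^2\ge\kappa/4$ and $\bar x\le s$, so $D$ increases on $[0,\bar x]$. If $\bar x=\sqrt\kappa-s$, then $H(\bar x)\ge\beta'$ and $D(\bar x)=2(2s\bar x+s^2-\beta)<0$. If $\bar x^2=1-\beta'$, then $D(\bar x)\le2(\kappa-1)+2(\beta'-\beta)<0$. This proves (18).

Choose $\theta>0$ so that

$$\sqrt\kappa+\theta\le x_0,\qquad 2\theta\le s'-s,\qquad(\sqrt\kappa+\theta)^2\le\kappa+c/2.$$

Put $c'=\min\{c/2,\,2(\beta-\beta')\}$. Fix $0<\eta<\min(\theta^2/3,\,c'/6)$ and an integer $p>2/\eta$, and let $h=n^{-\eta}$. Constants $C$ below may depend on these fixed choices.

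**Step 2: The prior.** The *levels* are the finitely many numbers $a=\sqrt\kappa+i\theta\le3$, $i\ge1$. At level $a$ we create $\lceil n^{a^2}\rceil$ blocks. A block $b$ of this level has nominal weight $v_b=n^{H(a)-1}$ and actual weight $w_b=v_b\omega_b$. The $\omega_b$ are iid with density

$$q(\omega)=\cos^2\frac{\pi(\omega-2)}2,\qquad1\le\omega\le3.$$

Since $G\le1$, with equality at the lowest level, we have $1\le\sum_bw_b\le C$.

Given the weights, each coordinate $i$ independently joins a block $b(i)$, chosen with probability proportional to its weight. Put

$$Z_i=\sigma\xi_{b(i)}+\sqrt{1-\sigma^2}\,\zeta_i,$$

where the centers $\xi_b$ and the $\zeta_i$ are iid standard normal, independent of the weights and the assignments. Given the assignments, $Z$ is $N(0,R)$ for a correlation matrix $R$. Moreover,

$$E\|R\|^2\le n+9n^2\sum_bv_b^2\le n+Cn^{2-(\sqrt\kappa+\theta)^2}=o(n^{2-\kappa}).$$

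So $R\in\mathcal R_n(\kappa)$ whp.

Let $\varphi_t$ be the $N(\sigma t,1-\sigma^2)$ density. Given the centers and the weights, the $X_i$ are iid. Under the null and the alternative, respectively, their density is proportional to

$$\sum_bw_b\varphi_{\xi_b}\qquad\text{and}\qquad\sum_bw_b\varphi_{\xi_b}+\bar\epsilon\sum_bw_b\varphi_{\xi_b+s\ell}. \tag{19}$$

We will absorb the last sum into an imperceptible change of the weights.

**Step 3: Typical centers.** Divide the line into cells $J=[kh,(k+1)h)$. Let $x_J=\mathrm{dist}(J,0)/\ell$, and let $V_J$ be the total nominal weight of the blocks with center in $J$. Call $J$ *active* if $H(x_J)\ge\beta'$.

For an active cell, let $z_J=\max(x_J+s,\sqrt\kappa)$, and let $a_J$ be the level in $[z_J+\theta,z_J+2\theta)$. The *host intervals* of $J$ are $J+s\ell+2ih$, $0\le i<p$. We claim that whp:

(i) $V_J\le n^{H(x_J)-1+\eta}$ for every $J$;

(ii) the sum of $V_J$ over the inactive cells is at most $n^{\beta'-1+\eta}$;

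(iii) each host interval of each active $J$ contains at least $N_J:=n^{a_J^2-(x_J+s)^2-2\eta}$ centers of level $a_J$.

By the union bound, whp every center of level $a$ lies in $[-a\ell,a\ell]$. On this event only $O(\ell/h)$ cells are occupied, and only levels $a\ge x_J$ contribute to $V_J$. For such levels $G(a)\le G(x_J)$. So the expectation of $V_J$ on this event is at most $Chn^{H(x_J)-1}$. Markov's inequality gives (i) and (ii).

The count in (iii) is binomial, with mean at least $C^{-1}n^\eta N_J$. Since $N_J\ge n^{\theta^2-2\eta}$, Chernoff's bound gives (iii) for all the host intervals at once. From now on we fix centers satisfying (i)–(iii).

**Step 4: Absorbing the echo.** Let $\xi_b$ lie in an active cell $J$. Choose one center of level $a_J$ from each host interval of $J$. These $p$ nodes are at least $h$ apart, and lie within $2ph$ of $\xi_b+s\ell$. So the Lagrange coefficients for interpolation at $\xi_b+s\ell$ are bounded by $(2p)^p$.

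The map $t\mapsto\varphi_t$ has bounded derivatives of every order in $L^1$. By Taylor's formula, interpolation at these nodes reproduces $\varphi_{\xi_b+s\ell}$ with $L^1$ error at most $Ch^p$. Average over all choices of the nodes. This gives coefficients $\lambda_{bb'}$, depending only on the centers, such that

$$\Big\|\varphi_{\xi_b+s\ell}-\sum_{b'}\lambda_{bb'}\varphi_{\xi_{b'}}\Big\|_1\le Ch^p.$$

Here $|\lambda_{bb'}|\le C/N$ if $b'$ is one of $N$ eligible centers in its host interval, and $\lambda_{bb'}=0$ if $b'$ is not eligible. For blocks $b$ in inactive cells put $\lambda_{bb'}=0$.

Define $w'=w+u$, where $u_{b'}=\bar\epsilon\sum_bw_b\lambda_{bb'}$. By (ii), the $L^1$ distance between $\sum_bw'_b\varphi_{\xi_b}$ and the second function in (19) is at most

$$Ch^p+Cn^{\beta'-\beta-1+\eta}=o(1/n). \tag{20}$$

**Step 5: The change of weights is small.** Let $d_b$ be the maximum of $|u_b|/v_b$ over all possible weights. A center lies in host intervals of at most $p$ cells. So (i), (iii) and the Cauchy-Schwarz inequality give

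$$\sum_bd_b^2\le C\sum_{J\text{ active}}\frac{\epsilon_n^2V_J^2}{N_J\,n^{2H(a_J)-2}}\le C\sum_{J\text{ active}}n^{\Delta_J+4\eta},$$

where

$$\Delta_J=2\{H(x_J)-\beta-H(a_J)\}-a_J^2+(x_J+s)^2.$$

If $x_J+s\ge\sqrt\kappa$, then $x_J+s\le a_J\le x_J+s'$. By (17), $\Delta_J\le-2(\beta-\beta')$. Otherwise $a_J=\sqrt\kappa+\theta$ and $x_J\le\bar x$. By (18), $\Delta_J=a_J^2-\kappa+D(x_J)\le-c/2$. There are $O(\ell n^\eta)$ active cells, and therefore

$$\sum_bd_b^2\le C\ell\,n^{5\eta-c'}\to0. \tag{21}$$

**Step 6: Conclusion.** Order the blocks by their centers. The change $u_b$ depends only on the weights of blocks with smaller centers. So the map from $\omega$ to $\omega'=(w'_b/v_b)$ is linear and triangular with unit diagonal. Hence the Hellinger affinity between the laws of $\omega$ and $\omega'$ is

$$\int\prod_b\sqrt{q(\omega_b)\,q(\omega_b+u_b/v_b)}\;d\omega.$$

Since $\|(\sqrt q)'\|_2^2=\pi^2/4$, we have $\int\sqrt{q(t)q(t+d)}\,dt\ge1-\pi^2d^2/8$. Integrate out the blocks one at a time, starting with the largest center. The affinity is at least $\prod_b(1-\pi^2d_b^2/8)$, which tends to one by (21).

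We can therefore couple the two hypotheses so that, whp, the weights under the null equal the vector $w'$ formed from the weights under the alternative. On this event the two normalized densities are within $o(1/n)$ in $L^1$, by (20). The two laws of the sample are then within $o(1)$ in total variation.

These bounds are uniform over centers satisfying (i)–(iii). So the two mixture laws of $X$ are within $o(1)$ in total variation. Since the prior gives probability $1-o(1)$ to $\mathcal R_n(\kappa)$, part (b) follows.

### 6.8 Proof of Theorem 4.2

Form the test as in Section 6.6, using only the events (4) and (5). It does not involve $\beta$, $r$ or $\kappa$. We return to the notation of that section. Its Step 3 applies unchanged. So suppose that $r>\rho_1$, and that no event (4) occurs whp along a sequence with profile $H$.

Let $x\ge0$ satisfy $H(x)>\beta$, and let $0<y<y'<x+s$ be rational. By Theorem 2.1, binomial concentration and Markov's inequality,

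$$N(y')\ge n^{H(x)-\beta-o_p(1)},\qquad N(y)\le n^{\max\{H(y),\,H((y-s)_+)-\beta\}+o_p(1)}.$$

Compare these bounds with (4), use $H(u)\le1-u^2$, and let $y'\uparrow x+s$. We obtain

$$H(x)-\beta+(x+s)^2\le\max\{G(y),\ 1-\beta+y^2-(y-s)_+^2\}. \tag{22}$$

The condition $2\beta+\kappa\ge1$ means that $j\le1$.

If $j=0$, then $1-\beta\le\kappa$. Letting $y\downarrow0$ and $x\uparrow\sqrt{1-\beta}$ in (22) gives $(\sqrt{1-\beta}+s)^2\le1$. This contradicts $r>\rho_1$.

If $j=1$, put $x_1=\sqrt\kappa+s$. For $y<x_1$, the second term in the maximum in (22) is strictly less than $\psi(r)$. For $x=\sqrt\kappa$, we have $H(x)>\beta$, and the left side of (22) equals $\psi(r)$. Hence $G(y)\ge\psi(r)$ for rational $0<y<x_1$, and $G(x_1)\ge\psi(r)$ by left continuity.

Recall that $x^*=\sqrt{\psi(r)-\beta}\le x_1$. Since $r>\rho_1$, we have $r+2sx^*>\beta$, and so $(x^*+s)^2>\psi(r)>x_1^2$. Take $x$ slightly less than $x^*$. Then $H(x)\ge G(x_1)-x^2>\beta$ and $x+s>x_1$. The left side of (22) is at least

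$$G(x_1)+r+2sx-\beta>G(x_1).$$

As $y\uparrow x_1$, the right side tends to $G(x_1)$. This contradiction completes the proof.
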